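# The Worst-Case Cost of Near Ties among $k$ Independent Normal Means Is $\Theta((\log^* k)^2)$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sequential procedures are easier to analyze when the systems' means are assumed to be well separated, but a decision-maker needs a guarantee for all means. We determine how much it can cost to drop such an assumption. Consider any decision problem about $k$ independent normal systems with known variances. Suppose a procedure decides correctly with probability at least $1-\alpha$ whenever the means lie on a grid of spacing $\delta$, exact ties included. We construct a sampler that converts observations with an arbitrary unknown mean into normal observations whose mean is exactly a neighboring grid point. Run on this output, the procedure makes a decision that is correct for some means within $\delta$ of the true ones, with the same confidence and for all means. No structural condition on the procedure is needed. For fixed $\alpha$ and standard deviations equal to $\delta$, the minimax expected sample size grows by a factor $O((\log^* k)^2)$, where $\log^*$ is the iterated logarithm. A union bound gives $O(\log k)$. A specially constructed decision problem shows that no method can improve our order.

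# 1 Introduction

A ranking-and-selection (R&S) procedure samples $k$ systems and then makes a decision about their means. Following Bechhofer [1954], many procedures carry a guarantee on the probability of correct selection (PCS) that holds only when certain means are at least $\delta$ apart. Eckman and Henderson [2018] argue that this indifference-zone (IZ) guarantee should serve as a step towards a guarantee on the probability of good selection (PGS), which tolerates errors smaller than $\delta$ and holds for all means.

Their method for taking that step compares the true means with nearby, separated ones. The comparison is valid under conditions of independence, shift invariance or monotonicity; see also Fabian [1962], Hayter [1994], Nelson and Matejcik [1995] and Guiard [1996]. For sequential procedures these conditions are hard to check and sometimes false. Particular procedures have been repaired by widening their continuation regions [Kao and Lai, 1980, Jennison et al., 1982].

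The same difficulty arises outside R&S. Algorithms for computing with noisy bits assume a gap between the two kinds of input [Feige et al., 1994, Lee and Valiant, 2021, Gu et al., 2025]. Versions without a gap have been designed one problem at a time, for example for the maximum [Even-Dar et al., 2006] and for binary search [Karp and Kleinberg, 2007]. The only general method we know of estimates every mean well enough for a union bound and then rounds the estimates. This can cost a factor of $\log k$, which in selection of the best is the entire worst-case advantage of adaptive sampling.

We take a different approach and change the data, so that the procedure really does run under nearby, separated means. For independent normal systems with known variances, we obtain three results.

1. Any procedure that is valid on a grid of means, for any decision problem, can be lifted to all means with no loss of confidence (Theorem 2).

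2. For fixed confidence and standard deviations equal to the grid spacing, the minimax expected sample size increases by a factor $O((\log^* k)^2)$ (Theorem 3).

3. In the same setting, some decision problem requires a factor $\Omega((\log^* k)^2)$, however its procedures are designed (Theorem 1).

Near ties are therefore provably harder than exact ties, but only by a factor that grows extremely slowly.

The starting guarantee must cover exact ties, so an IZ guarantee that assumes a unique best system is not enough. The lifted procedure is a new procedure, and we claim nothing about the original one on unconverted data. We count observations only and do not optimize constants. For plain selection of the best, the optimal order is already attained by Even-Dar et al. [2006].

Our sampler is related to Bernoulli factories [Keane and O'Brien, 1994, Nacu and Peres, 2005], which Dughmi et al. [2017] used for black-box reductions in mechanism design. A factory produces independent outputs with a prescribed law. We need an unlimited stream of outputs that all agree with one random rounding, which the sampler never learns. Randomized rounding of explicit estimates appears in Saks and Zhou [1999] and Hoza and Klivans [2016]. Our lower bound borrows from Aaronson et al. [2016] the idea of storing information at an address formed from the answers to subproblems.

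Section 2 defines the two guarantees. Section 3 presents the counterexample, the lifting theorem and the sampler. Section 4 treats selection goals and non-normal data, and Section 5 lists open questions. The longer proofs are in the Appendix.

# 2 The Grid Guarantee versus the Tolerance Guarantee

Let $\mu=(\mu_1,\dots,\mu_k)$ be the configuration of means and fix $\delta>0$. A *decision problem* consists of a countable set of decisions and, for each grid configuration $\nu\in\delta\mathbb Z^k$, a nonempty set $\mathcal D(\nu)$ of correct decisions.

A *procedure* repeatedly chooses a system to sample, using past observations and its own randomization. It returns a decision $D$ and must stop almost surely under the configurations covered by its guarantee. A guarantee on the probability of a correct decision on the grid is

$$\mathbb P_\nu(D\in\mathcal D(\nu))\ge 1-\alpha\quad\text{for all }\nu\in\delta\mathbb Z^k. \tag{Goal PCD-G}$$

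Call a decision *good* for $\mu\in\mathbb R^k$ if it belongs to $\mathcal D(\nu)$ for some grid configuration with $\|\nu-\mu\|_\infty<\delta$. The corresponding fixed-tolerance guarantee is

$$\mathbb P_\mu(D\text{ is good for }\mu)\ge1-\alpha\quad\text{for all }\mu\in\mathbb R^k. \tag{Goal PGD}$$

Good and correct decisions coincide on the grid, so Goal PGD implies Goal PCD-G.

Let $\mathcal N_{\rm grid}$ and $\mathcal N_{\rm tol}$ be the minimax sample sizes for the two goals. Each is the infimum, over procedures achieving the goal, of the worst-case expected number of observations over the configurations named in the goal.

## 2.1 Relation to the PCS and PGS Guarantees

For selection of the best, $\mathcal D(\nu)=\arg\max_i\nu_i$. Goal PCD-G is then a PCS guarantee for configurations in which any two means are equal or at least $\delta$ apart. Goal PGD implies the PGS guarantee with tolerance $2\delta$.

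Including ties is a real requirement. Eckman and Henderson [2018, Proposition 1] give a procedure that has the IZ guarantee and fails when two systems tie for best. For comparisons with a known standard, no such issue arises, and the usual IZ assumption is enough (Corollary 3).

## 2.2 Distributional Assumptions

Until Section 4.2 we make the following assumption.

**Assumption 1** *All observations are independent, and those from System $i$ are $\mathcal N(\mu_i,\sigma_i^2)$ with $\sigma_i>0$ known.*

We call $b_i=\sigma_i^2/\delta^2$ observations a *batch*. This is the order of sample size needed to resolve a difference of $\delta$.

We will use a standard consequence of sufficiency. Without knowing $\theta$, one can exchange $n$ independent $\mathcal N(\theta,v)$ observations for $n'$ independent $\mathcal N(\theta,v')$ observations whenever $n/v\ge n'/v'$. To do so, add noise to the sample mean until its variance is $v'/n'$, and then draw $n'$ observations conditionally on having that sample mean.

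Let $\log^*x$ be the number of times the natural logarithm must be applied to $x$ to obtain a value at most 1. The letter $C$ denotes an absolute constant that may change from line to line.

# 3 Lifting Goal PCD-G to Goal PGD

## 3.1 Counterexample to Lifting at Constant Cost

One might hope that the two goals always have the same sample complexity up to a constant factor. They do not.

**Theorem 1** *Fix $\alpha\in(0,1)$ and let Assumption 1 hold with $\sigma_i=\delta$. There is $c_\alpha>0$ such that, for every sufficiently large $k$, some decision problem on $k$ systems satisfies*

$$1+\mathcal N_{\rm tol}\ge c_\alpha(\log^*k)^2\,(1+\mathcal N_{\rm grid}).$$

To describe the problem, take $\delta=1$ and call a system *high* if its mean is at least 1. For a large even integer $J$, set

$$h_1=8^J,\qquad M_j=16^{h_j},\qquad h_{j+1}=M_jh_j,\qquad W=h_{J+1}.$$

Consider a tree with its root at level $J$ and its leaves at level 0, in which every node at level $j\ge1$ has $M_j$ children. If $G_j$ is the number of nodes at level $j$, then

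$$h_jG_{j-1}=W\quad\text{for }j=1,\dots,J. \tag{1}$$

The systems are attached to the tree as follows.

- Each leaf has its own pool of $W$ systems, called *designs*. They are also called the *tickets* of the leaf, and each is its own design.
- A *slate* at a node of level $j\ge1$ is a list of $M_j$ tickets, one from each child.
- For every such slate $\tau$ there are systems $(\tau,\kappa)$, called *keys*, and systems $(\tau,\kappa,i)$, called *tickets* of the node, where $1\le\kappa,i\le M_j$. The design of $(\tau,\kappa,i)$ is the design of the $i$th member of $\tau$.

A ticket is *sound* if it and its design are both high. A grid configuration is *regular* if it satisfies two conditions.

*(R1)* In every pool, at least a fraction $2^{-J-1}$ of the designs are high.

*(R2)* Let $\tau$ be a slate at level 1, or a slate at a higher level whose members are all high. Then exactly one key $(\tau,\kappa)$ is high, and for that $\kappa$ exactly one ticket $(\tau,\kappa,i)$ is high.

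A decision is a ticket of the root. For a regular configuration, the correct decisions are the sound tickets, which exist by induction on the level. For any other grid configuration, every decision is correct.

Procedure 1 solves the problem on the grid. A system *passes a test* of size $n$ if the mean of $n$ new observations exceeds $1/2$. When no candidate passes, an arbitrary one is used.

**Procedure 1:** Finding a sound ticket at a node of level $j$

**Leaf:** If $j=0$, draw $2^{J+1}J$ designs independently and uniformly from the pool. Return the first that passes a test of size $24J$.

**Nomination:** If $j\ge1$, run the procedure repeatedly at each child, until the returned ticket and its design both pass tests of size $48h_j$. The accepted tickets form a slate $\tau$.

**Selection:** Using tests of size $48h_j$, find the first key $(\tau,\kappa)$ that passes. Return the first ticket $(\tau,\kappa,i)$ that passes.

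On the grid, each of the $J$ levels costs $O(W)$ observations. Off the grid, the high tickets can point to slightly worse designs at every level. A procedure must then divide its tolerance among $J$ levels, and resolving differences of order $1/J$ multiplies the cost by $J^2$. The number of systems is a tower of height $O(J)$. Appendix A.1 turns this reasoning into a proof for all procedures.

## 3.2 The Lifting Theorem

A *sampler* is placed between the systems and a procedure. Whenever the procedure requests an observation from System $i$, the sampler returns a synthetic one, taking real observations from System $i$ as needed. For an integer $J\ge1$, define

$$\psi_J(n)=J^2+\big((\log^*n-J)^+\big)^4 .$$

**Theorem 2** *Let Assumption 1 hold. For each $J\ge1$ there is a sampler, depending only on $J$, $\delta$ and the variances, with the following properties for every $\mu\in\mathbb R^k$.*

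*(i) There is a random $\nu\in\delta\mathbb Z^k$ with $\|\nu-\mu\|_\infty<3\delta/4$ almost surely such that, given $\nu$, the synthetic observations are independent and those from System $i$ are $\mathcal N(\nu_i,\sigma_i^2)$.*

*(ii) Suppose any procedure is run on the synthetic observations and requests $N_i$ of them from System $i$. Put $n_i=\lceil N_i/b_i\rceil$. Then the number $N_i'$ of real observations taken from System $i$ satisfies*

$$\mathbb E_\mu N_i'\le C\,b_i\,\mathbb E_\mu[n_i\psi_J(n_i)]. \tag{2}$$

*In particular, a procedure achieving Goal PCD-G achieves Goal PGD, with the same $\alpha$, when run on the synthetic observations.*

With $J=1$, the bound involves neither $k$ nor $\alpha$. Since $\psi_1(n)\le Cn$, the overhead in batches is constant for procedures with $\sum_i\mathbb E_\nu n_i^2=O(\sum_i\mathbb E_\nu n_i)$ uniformly on the grid. If no system receives more than $n\ge2$ batches, then $J=\log^*n$ gives overhead $O((\log^*n)^2)$.

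We prove Theorem 2 in Section 3.3. Together with Theorem 1, it determines the worst-case cost of near ties.

**Theorem 3** *Fix $\alpha\in(0,1)$ and let Assumption 1 hold with $\sigma_i=\delta$. As $k\to\infty$,*

$$\sup\ \frac{1+\mathcal N_{\rm tol}}{1+\mathcal N_{\rm grid}}=\Theta\big((\log^*k)^2\big),$$

*where the supremum is over decision problems on $k$ systems and the constants depend only on $\alpha$.*

*Proof of Theorem 3.* Theorem 1 gives the lower bound. For the upper bound, consider the naive procedure that takes $m=\lceil8\ln(4k/\alpha)\rceil$ observations from each system, rounds the sample means to the nearest grid configuration $\hat\nu$, and returns a member of $\mathcal D(\hat\nu)$. With probability at least $1-\alpha/2$, every sample mean has error less than $\delta/2$ and the decision is good. Hence $\mathcal N_{\rm grid}\le km$.

Take a procedure achieving Goal PCD-G with worst-case expected cost at most $1+\mathcal N_{\rm grid}$. Let $\eta=\alpha/(2k^2)$, and stop the procedure after $n=\lceil(1+km)/\eta\rceil$ observations. By Markov's inequality, its error probability on the grid is at most $\alpha+\eta$. Apply Theorem 2 with $J=\log^*n=O(\log^*k)$. The lifted procedure has error probability at most $\alpha+\eta$ and expected cost at most $CJ^2(1+\mathcal N_{\rm grid})$.

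Finally, run the naive procedure with probability $k^{-2}$ and the lifted one otherwise. The error probability is at most $(1-k^{-2})\alpha+\eta+k^{-2}\alpha/2=\alpha$, and the added expected cost is $m/k=O(1)$. □

## 3.3 The Sampler

Every step below uses fresh observations. We repeatedly use Wald's identity in the following form. If items are requested on the basis of the past, and each has conditional expected cost at most $C$, then the expected total cost is at most $C$ times the expected number requested.

We need two elementary tools, proved in Appendix A.2. The first rests on Fourier inversion and the second on the Poisson estimator [Beskos et al., 2006].

**Lemma 1** *Let $s\ge1$ and let $f\in C^3(\mathbb R)$ satisfy $|f^{(r)}|\le as^r$ for $r=0,1,2,3$. From independent $\mathcal N(x,1)$ observations, one can form an unbiased estimator of $f(x)$ that is bounded in absolute value by $Ca$ and uses at most $Cs^2$ observations in expectation, for every $x$.*

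**Lemma 2** *From i.i.d. variables in $[-a,a]$ with unknown mean $\rho$, one can generate an exact $\mathcal N(\rho,1)$ variable. The number of variables used has third moment bounded by a constant depending only on $a$.*

The main step is to round to one of two values.

**Proposition 1** *There is an absolute constant $c\in(0,1/4]$ such that, for each $J\ge1$, independent $\mathcal N(x,1)$ observations with unknown $x\in\mathbb R$ can be converted, on request, into signs $S_1,S_2,\ldots\in\{-1,1\}$ with the following properties.*

*(i) There is a random sign $B$ such that, given $B$, the $S_r$ are i.i.d. with mean $cB$. Almost surely, $B=1$ if $x\ge1$ and $B=-1$ if $x\le-1$.*

*(ii) Suppose $R$ signs are requested, each request depending only on earlier signs and on information independent of the conversion. Then the expected number of observations used is at most $C\,\mathbb E\sum_{r\le R}\psi_J(r)$.*

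The proof is in Appendix A.3. The sampler never chooses $B$. It prescribes the odds of $B=1$ as a function of $x$ and draws each sign from the resulting predictive distribution, using Lemma 1.

A draw is expensive when the signs already issued nearly cancel the prescribed odds, because the predictive distribution is then very sensitive to $x$. We let the log-odds grow like a tower function. This is slow enough that the rarity of such cancellations pays for their cost. It is also fast enough that $n$ signs can reach only about $\log^*n$ levels of the tower.

To round to a whole grid, it suffices to choose the parity of the grid point. Procedure 2 does this for one system. Its inputs are $\mathcal N(\theta,1)$ observations with $\theta=\mu_i/\delta$, which we call *units*.

**Procedure 2:** Rounding an unknown mean

**Setup:** Fix a smooth function $u$ of period 2 with $u(\theta)=\theta$ for $|\theta|\le3/4$.

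**Parity:** Use Lemmas 1 and 2 to generate $\mathcal N(\sqrt2\cos\pi\theta,1)$ variables. Convert them into signs by Proposition 1.

**Remainder:** Use Lemma 1 to form estimators $U_+$ of $u(\theta)$ and $U_-$ of $u(\theta-1)$. With the next sign $S$, set

$$V=\frac{U_++U_-}{2}+\frac Sc\cdot\frac{U_+-U_-}{2}.$$

Apply Lemma 2 to successive copies of $V$, obtaining a variable $Y$.

**Output:** Take a new unit $X$ and return $X-Y$. Later outputs continue the same sequence of signs.

*Proof of Theorem 2.* If $B=1$, then $\sqrt2\cos\pi\theta>-1$, so $\theta$ is less than $3/4$ from an even integer. If $B=-1$, then $\theta$ is less than $3/4$ from an odd integer. Put $\rho=u(\theta)$ in the first case and $\rho=u(\theta-1)$ in the second. In both cases $\theta-\rho$ is an integer and $|\rho|<3/4$.

Given $B$, the copies of $V$ are i.i.d., bounded by an absolute constant, and have mean $\rho$. The outputs are therefore conditionally i.i.d. $\mathcal N(\theta-\rho,2)$. Set $\nu_i=\delta(\theta-\rho)$, and run an independent copy of Procedure 2 for each system.

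We next bound the number of units. Let $Q$ be the number of outputs requested, $\xi_l$ the number of signs used for output $l$, and $R_l=\xi_1+\dots+\xi_l$. Given $B$, the $\xi_l$ are i.i.d. with bounded third moment, and $\xi_l$ is independent of $\{Q\ge l\}$. Since $\psi_J$ is nondecreasing,

$$\sum_{r\le R_Q}\psi_J(r)\le\sum_{l\le Q}\xi_l\,\psi_J(l^5)+\mathbf 1\{Q\ge1\}\sum_{l\ge1}R_l\,\psi_J(R_l)\mathbf 1\{R_l>l^5\}.$$

We have $\psi_J(l^5)\le C\psi_J(l)$, so the first sum has expectation at most $C\,\mathbb E[Q\psi_J(Q)]$. For the second sum, use $\psi_J(r)\le CJ^2r$ and

$$\mathbb E[R_l^2\mathbf 1\{R_l>l^5\}]\le l^{-5}\,\mathbb ER_l^3\le Cl^{-2}.$$

The event $\{Q\ge1\}$ is independent of this system's sampler, so the second term has expectation at most $CJ^2\,\mathbb P(Q\ge1)$. By Proposition 1 and Wald's identity, the number $A$ of units used satisfies

$$\mathbb EA\le C\,\mathbb E[Q\psi_J(Q)]. \tag{3}$$

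It remains to convert between observations and units by sufficiency. Put $m=\lceil b_i\rceil$ and $q=m/b_i\ge1$. A block of $m$ real observations yields $\lfloor q\rfloor\ge q/2$ units. In the other direction, $\lceil2q\rceil\le3q$ outputs yield a block of $m$ synthetic $\mathcal N(\nu_i,\sigma_i^2)$ observations. This proves (i).

Checking $b_i\ge1$ and $b_i<1$ separately gives

$$Q\le3q\lceil N_i/m\rceil\le6n_i,\qquad N_i'\le2b_iA+m\mathbf 1\{N_i\ge1\}\le2b_i(A+n_i).$$

Inequality (3) and $\psi_J(6n)\le C\psi_J(n)$ now give (ii). For the last claim, condition on $\nu$ and note that every member of $\mathcal D(\nu)$ is good for $\mu$. □

# 4 Selection Goals and Other Distributions

## 4.1 Selection and Subset-Selection Procedures

Because the rounding is exact, the whole distribution of a procedure's loss carries over from the grid.

**Corollary 1** *Let Assumption 1 hold, and let $\ell\ge0$ be a loss with $|\ell(d,\mu)-\ell(d,\mu')|\le2\|\mu-\mu'\|_\infty$. Let $D$ be the decision of a procedure that stops almost surely on the grid, and $D'$ that of its lifted version. For all $\mu$ and all $t\ge0$,*

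$$\mathbb P_\mu\big(\ell(D',\mu)\ge t+\tfrac32\delta\big)\le\sup_{\nu\in\delta\mathbb Z^k}\mathbb P_\nu\big(\ell(D,\nu)>t\big),$$

$$\mathbb E_\mu\ell(D',\mu)\le\tfrac32\delta+\sup_{\nu\in\delta\mathbb Z^k}\mathbb E_\nu\ell(D,\nu).$$

*Proof of Corollary 1.* Theorem 2(i) gives $\ell(D',\mu)<\ell(D',\nu)+3\delta/2$. Now condition on $\nu$. □

Take $\ell(i,\mu)=\max_j\mu_j-\mu_i$ and $t=0$. A PCS guarantee on the grid then becomes a PGS guarantee with tolerance $3\delta/2$. The second inequality lifts a guarantee on expected linear loss. For good subset selection, take $\ell(I,\mu)=\max_j\mu_j-\max_{i\in I}\mu_i$.

The usual losses for top-$m$ selection, complete ranking and max-min selection satisfy the same Lipschitz condition. In every case the procedure may eliminate systems and reuse screening data.

## 4.2 Non-Normal Observations

A procedure designed for normal data can also be used under the bounded-support assumption of the bandit literature.

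**Corollary 2** *Suppose the observations are independent, and those from System $i$ are identically distributed on $[0,1]$ with mean $\mu_i$. Then the conclusions of Theorem 2 hold with $\sigma_i=1$.*

*Proof of Corollary 2.* Lemma 2 produces independent $\mathcal N(\mu_i,1)$ observations at bounded expected cost. Apply Theorem 2 to them. □

For comparisons with a standard, a variance bound suffices. Let the indifference zone be the interval $(0,\delta)$.

**Corollary 3** *Suppose the observations are independent, and those from System $i$ are identically distributed with mean $\mu_i$ and variance at most a known $\sigma_i^2\ge\delta^2$. Then a sampler satisfying (2) produces observations that, given a random $\nu\in\{0,\delta\}^k$, are independent $\mathcal N(\nu_i,\sigma_i^2)$. Almost surely, $\nu_i=0$ if $\mu_i\le0$ and $\nu_i=\delta$ if $\mu_i\ge\delta$.*

*Proof of Corollary 3.* Average $\lceil16b_i\rceil$ observations, and record $2$ if the average exceeds $\delta/2$ and $-2$ otherwise. By Chebyshev's inequality, the mean $x$ of this record is at least 1 if $\mu_i\ge\delta$ and at most $-1$ if $\mu_i\le0$.

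Use Lemma 2 to obtain $\mathcal N(x,1)$ variables and Proposition 1 to obtain signs. Applying Lemma 2 to the variables $(1+S_r/c)/2$ gives outputs that are conditionally i.i.d. $\mathcal N((1+B)/2,1)$. The conversion to synthetic observations and the cost bound are as in the proof of Theorem 2. □

For example, suppose a function of $k$ bits can be evaluated with at most $q\ge2$ queries in the model of Feige et al. [1994], at a fixed noise rate. A noisy bit can be simulated from $O(1)$ batches of $\mathcal N(\nu_i,\sigma_i^2)$ observations. Corollary 3 therefore gives a version with no gap assumption that uses $O(q(\log^*q)^2)$ batches in expectation. With the original confidence, its answer is correct for some assignment of bits to the systems inside the indifference zone.

# 5 Conclusions and Future Work

For independent normal systems with known variances, a guarantee proved on a grid can always be turned into a fixed-tolerance guarantee for all means. At fixed confidence and with $\sigma_i=\delta$, the worst-case cost over decision problems has exact order $(\log^*k)^2$. It follows that, in this setting, minimax lower bounds lose at most this factor when restricted to grid configurations.

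The problem in Theorem 1 is artificial. We do not know whether any problem of practical interest has an unbounded ratio $\mathcal N_{\rm tol}/\mathcal N_{\rm grid}$. It would also be useful to find a sampler with small constants. Common random numbers, and unknown variances with no known bound, lie outside our analysis.

# Appendix

## A.1 Proof of Theorem 1

Throughout, $J$ is even and sufficiently large in terms of $\alpha$. We prove

$$\mathcal N_{\rm grid}\le CJW/\alpha\qquad\text{and}\qquad 1+\mathcal N_{\rm tol}\ge(1-\alpha)J^3W/144. \tag{4}$$

To see that these bounds suffice, let $t_j$ be the number of tickets at a node of level $j$. Then $t_0=W$ and $t_j=t_{j-1}^{M_j}M_j^2\le t_{j-1}^{W+2}$. The total number $k_J$ of systems is thus at most $4W\cdot W^{(W+2)^J}\le\exp(e^W)$.

Since $h_{j+1}\le\exp(e^{h_j})$, we get $\log^*k_J\le4J$. Given $k$, take the largest even $J$ with $k_J\le k$ and add irrelevant systems. Then $\log^*k\le4(J+2)$, and the theorem follows from (4).

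*The upper bound on the grid.* Fix a regular configuration. A test of size $n$ errs with probability at most $e^{-n/8}$. We show by induction that Procedure 1 returns an unsound ticket with probability at most $1/J$.

At a leaf, this probability is at most $e^{-J}+2^{J+1}Je^{-3J}\le1/J$, and the cost is at most $Ch_1$.

At level $j\ge1$, each test errs with probability at most $M_j^{-2}$. An attempt at a child is accepted with probability at least $1-2/J$, so the accepted ticket is unsound with probability at most $2M_j^{-2}$. If all accepted tickets are sound and the at most $2M_j$ selection tests are right, (R2) shows that the returned ticket is sound. The failure probability is therefore at most $4/M_j\le1/J$.

Let $c_j$ bound the expected cost at a node of level $j$. We may take

$$c_j=\frac{M_j(c_{j-1}+96h_j)}{1-2/J}+96M_jh_j .$$

By (1), $G_jc_j\le(G_{j-1}c_{j-1}+192W)/(1-2/J)$ and $G_0c_0\le CW$. Hence $c_J\le CJW$. Stop the procedure after $\lceil2c_J/\alpha\rceil$ observations. This bounds its cost under every configuration, and its error probability under regular ones is at most $1/J+\alpha/2\le\alpha$.

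*A random configuration.* Put $\varepsilon=2/J$. Give each design $a$ independent fair bits $\beta_1(a),\dots,\beta_J(a)$, and set

$$\mu_a=1-\varepsilon\sum_{j=1}^J\beta_j(a).$$

Give each slate $\tau$ at level $j$ an independent uniform *secret* $\kappa(\tau)\in\{1,\dots,M_j\}$.

We define *genuine* tickets and their *scores* recursively. Every leaf ticket is genuine and has score 0. Consider a slate $\tau$ at level $j$ whose members are all genuine, and let $t$ be their largest score. Go through the members of score $t$ in order, *inspecting* the bit $\beta_j$ of each one's design, and stop at the first 1.

- If a 1 is found, let $i(\tau)$ be the position of that member and let the new score be $t+1$.
- Otherwise, let $i(\tau)$ be the position of the first member of score $t$ and let the new score be $t$.

The ticket $(\tau,\kappa(\tau),i(\tau))$ is genuine and has the new score. This ticket and the key $(\tau,\kappa(\tau))$ have mean 1. All remaining keys and non-leaf tickets have mean 0. By induction, the score of a genuine ticket at level $j$ is the sum of the first $j$ bits of its design.

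A design has mean 1 with probability $2^{-J}$. By Chernoff's bound, (R1) holds for $\mu$ except with probability $We^{-W2^{-J-3}}\le(1-\alpha)/2$. When it holds, every grid configuration at distance less than 1 from $\mu$ is regular, because it agrees with $\mu$ in all integer coordinates. A good decision is then a genuine root ticket whose design has positive mean.

Fix a procedure achieving Goal PGD, and let $N$ be its number of observations. Expectations now include the random configuration, and we may assume $\mathbb EN<\infty$. We have shown that

$$\mathbb P(D\text{ is genuine and has score less than }J/2)\ge(1-\alpha)/2. \tag{5}$$

*A record of the run.* We keep a record that contains everything the procedure sees. Whenever it samples a key or a non-leaf ticket, and once for its final decision, we *check* that system as follows.

1. Check the members of its slate in order, recursively, and stop at the first that is not genuine. Leaf tickets need no check.
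2. If all members are genuine, compare the system's index $\kappa$ with the slate's secret. Call this a *guess*, and stop if it is wrong.
3. At the first right guess for a slate, *open* the slate by carrying out the inspections described above.

The record holds all observations, all outcomes of guesses and all inspected bits. After a check, it determines the mean of the checked system. The observation from that system then adds only independent noise.

A wrong guess ends every enclosing check, so there are at most $N+1$ wrong guesses. Let $O_j$ be the number of slates opened at level $j$. We claim that

$$\mathbb EO_j\le4(\mathbb EN+1)/M_j. \tag{6}$$

Fix a slate at level $j$ and condition on all randomness except its secret. Let $m\le M_j$ be the number of distinct guesses that would be made for it if all were declared wrong. The true run agrees with that hypothetical run until the first right guess. So the slate is opened with probability $m/M_j$, while its expected number of distinct wrong guesses is $m-m(m+1)/(2M_j)\ge m/4$. Summing over slates proves (6).

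*A low score requires many inspections.* Let $Z_j$ be the number of designs whose bit $\beta_j$ is inspected and equals 0. Suppose $D$ is genuine. Unfolding its slates assigns a genuine ticket to every node of the tree, and the final check ensures that all these slates are open.

For a node $w$ at level $j$ and a child $v$,

$$\operatorname{score}(w)\ge\operatorname{score}(v)+1-\mathbf 1\{\beta_j\text{ of the design at }v\text{ is inspected and equals }0\}.$$

Indeed, the score fails to increase only if $v$ has the largest score in the slate and no 1 is found. In that case all members with the largest score are inspected.

Distinct nodes at one level have distinct designs. Averaging over each level and using (1), we obtain $\operatorname{score}(D)\ge J-\sum_jh_jZ_j/W$. By (5),

$$\sum_{j=1}^Jh_j\,\mathbb EZ_j\ge(1-\alpha)JW/4. \tag{7}$$

*Many inspections require many observations.* Fix $j$. Condition on the secrets, the procedure's randomization and all bits other than the bits $\beta_j$. The likelihood of the record then factors over designs. For a design whose bit $\beta_j$ has not yet been inspected, the posterior odds of 0 against 1 are $e^\Lambda$, where $\Lambda$ is the log-likelihood ratio of that design's observations so far.

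Call the first inspection of such a bit *blind* if $\Lambda<h_j$, and let $U_j$ count the blind inspections. Each shows a 1 with conditional probability at least $1/(1+e^{h_j})$, and each opening shows at most one 1. Thus $\mathbb EU_j\le(1+e^{h_j})\mathbb EO_j$. By (6), for large $J$,

$$\sum_jh_j\,\mathbb EU_j\le4(\mathbb EN+1)\sum_j\frac{h_j(1+e^{h_j})}{16^{h_j}}\le\varepsilon^2(\mathbb EN+1). \tag{8}$$

Let $N_a$ be the number of observations from design $a$, and let $\zeta_a(n)$ be the sum of its first $n$ noise terms. If $\beta_j(a)=0$, the log-likelihood ratio after $n$ observations is $\varepsilon\zeta_a(n)+n\varepsilon^2/2$, which does not depend on $j$. Let $\Lambda_a^*$ be the maximum of this expression over $0\le n\le N_a$. Then

$$Z_j\le U_j+\#\{a:\Lambda_a^*\ge h_j\}. \tag{9}$$

Put $E_a=\sup_{n\ge0}(\varepsilon\zeta_a(n)-n\varepsilon^2/2)$, so that $\Lambda_a^*\le\varepsilon^2N_a+E_a$. The maximal inequality for the exponential martingale gives $\mathbb P(E_a\ge x)\le e^{-x}$.

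Since $h_{j+1}\ge2h_j$, separating the cases $E_a\le\Lambda_a^*/2$ and $E_a>\Lambda_a^*/2$ gives

$$\sum_jh_j\mathbf 1\{\Lambda_a^*\ge h_j\}\le2\Lambda_a^*\mathbf 1\{\Lambda_a^*\ge h_1\}\le4\varepsilon^2N_a+4E_a\mathbf 1\{E_a\ge h_1/2,\ N_a\ge1\}.$$

The event $\{N_a\ge1\}$ is independent of the noise of design $a$. Also,

$$\mathbb E[E_a\mathbf 1\{E_a\ge h_1/2\}]\le(1+h_1/2)e^{-h_1/2}\le\varepsilon^2.$$

Hence $\sum_jh_j\,\mathbb P(\Lambda_a^*\ge h_j)\le8\varepsilon^2\,\mathbb EN_a$. Summing over designs and combining (7)–(9),

$$(1-\alpha)JW/4\le9\varepsilon^2(\mathbb EN+1)=36(\mathbb EN+1)/J^2 .$$

The worst-case expected cost is at least $\mathbb EN$, which proves the second bound in (4). □

## A.2 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* From $\lceil s^2\rceil$ observations we can form one $\mathcal N(sx,1)$ observation. After rescaling, we may therefore assume $s=a=1$.

Take one observation $Y$ and define

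$$h(v)=\sqrt2\,f(v)\,e^{-(v-Y)^2/2}.$$

Then $\mathbb Eh(x)=f(x)$. The function $h$ and its first three derivatives have $L^2$ norms bounded uniformly in $Y$. By Plancherel's theorem and the Cauchy–Schwarz inequality,

$$h(v)=\int e^{i\omega v}H(\omega)\,d\omega\quad\text{with}\quad\int(1+\omega^2)|H(\omega)|\,d\omega\le C_0,$$

where $C_0$ is an absolute constant.

Draw $\omega$ from the sub-probability density $|H|/C_0$, and return 0 with the remaining probability. If $\omega$ is drawn, take $m=1+\lfloor\omega^2\rfloor$ new observations with mean $\bar X$, and return

$$C_0\,e^{\omega^2/(2m)}\cos\big(\omega\bar X+\arg H(\omega)\big).$$

The result is bounded by $C_0\sqrt e$. Its conditional mean given $Y$ is $\int|H(\omega)|\cos(\omega x+\arg H(\omega))\,d\omega=h(x)$. The expected number of observations is at most 2. □

*Proof of Lemma 2.* Propose $y$ from the density proportional to $e^{-y^2/2+a|y|}$, and put $m=2a|y|+a^2$. From two new variables $V,V'$, form

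$$\Delta=a|y|-Vy+(VV'+a^2)/2\in[0,m].$$

Draw $P\sim\text{Poisson}(m)$ and independent copies $\Delta_1,\dots,\Delta_P$. Accept $y$ with probability $\prod_{l\le P}(1-\Delta_l/m)$, and otherwise start again.

Given $y$, the acceptance probability is

$$e^{-\mathbb E\Delta}=\exp\big(-a|y|+\rho y-(\rho^2+a^2)/2\big).$$

The accepted value thus has density proportional to $e^{-(y-\rho)^2/2}$, and a trial succeeds with a positive probability that depends only on $a$. The number of trials is geometric, and the cost $2P$ of a trial has a third moment depending only on $a$. Minkowski's inequality bounds the third moment of the total cost. □

## A.3 Proof of Proposition 1

*A tower function.* Choose a smooth function $T$ on $[0,1]$ with $T'>0$, such that $T(v)=v$ on $[0,1/4]$ and $T(v)=e^{v-1}$ on $[3/4,1]$. Extend it by $T(v+1)=e^{T(v)}$ for $v\ge0$ and by $T(-v)=-T(v)$. The extension is smooth. Put $g(y)=T(y/20)$. For some absolute $c_0>0$:

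*(G1)* $|g^{(r)}|\le C(1+|g|)^2$ for $r=1,2,3$.

*(G2)* $g'\ge c_0(1+|g|)$.

*(G3)* $(2+g(y+10))^7\le Ce^{g(y)}$ for $y\ge-6$.

*(G4)* $g^{-1}(n)\le20(1+\log^*n)$ for $n\ge1$.

For (G1), use induction on $r$. We have $T^{(r)}(v+1)=e^{T(v)}(T^{(r)}(v)+P_r(v))$, where $P_r$ is a polynomial in lower derivatives. Choose $v_0$ so that $(1+T)^2+|P_r|\le e^T$ on $[v_0,\infty)$. Choose $C\ge1$ so that $|T^{(r)}|\le C(1+T)^2$ on $[0,v_0+1]$. The recursion then carries this bound from $v$ to $v+1$ for all $v\ge v_0$.

The identity $T'(v+1)=T(v+1)T'(v)$ gives $T'\ge\max(1,T)\min_{[0,1]}T'$ on $[0,\infty)$, which is (G2).

In particular $T'\to\infty$, and so

$$T(v)/T(v-\tfrac12)=\exp\big(T(v-1)-T(v-\tfrac32)\big)\to\infty.$$

Thus $\ln T(v+\frac12)=T(v-\frac12)=o(T(v))$, which gives (G3). Finally, (G4) follows from $T(1)=1$ and the recursion.

*A change of scale.* Let $L=40J$ and

$$\varphi(x)=Lx+\frac{x}{1-x^2},\qquad|x|<1,$$

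with $\varphi(x)=\pm\infty$ for $\pm x\ge1$. Write $y=\varphi(x)$ and, for finite $y$, $s(y)=\varphi'(x)$.

We have $s\ge\frac12(1-|x|)^{-2}$, and $|\varphi^{(r)}|\le r!\,(1-|x|)^{-r-1}$ for $r=2,3$. Since $d\ln s/dy=\varphi''/s^2$, it follows that

$$|\varphi^{(r)}|\le Cs^r\quad(r=1,2,3),\qquad s(y)\le Cs(y')\ \text{ if }|y-y'|\le3. \tag{10}$$

Treating $|x|\le1/2$ and $|x|>1/2$ separately, and then using (G2),

$$L\le s(y)\le L+3+8\big((|y|-L/2)^+\big)^2\le CL(1+|g(y)|). \tag{11}$$

*The law of the signs.* We aim for the law in part (i) with $\mathbb P(B=1)/\mathbb P(B=-1)=e^{g(y)}$. Put

$$\lambda=\ln\frac{1+c}{1-c}\le1,\qquad z_r=\lambda(S_1+\dots+S_r),\qquad f_z(x)=\tanh\frac{g(\varphi(x))+z}{2}.$$

By Bayes' rule, this law is characterized by $\mathbb E[S_{r+1}\mid S_1,\dots,S_r]=cf_{z_r}(x)$. Once the signs have this law, we may define $B$ as the sign of their limiting average.

We will construct an unbiased estimator $U$ of $f_z(x)$ with $|U|\le C_1$, where $C_1$ is independent of $z\in\mathbb R$ and of $J$. Set $c=1/\max(4,C_1)$, and let the next sign be 1 with probability $(1+cU)/2$. This proves (i).

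Fix $z$ and define

$$y_z=g^{-1}(-z),\qquad s_z=s(y_z),\qquad K_z=2+g(|y_z|+1).$$

Let $\chi:\mathbb R\to[0,1]$ be a fixed smooth function equal to 1 on $[-\frac12,\frac12]$ and to 0 outside $(-1,1)$. Split $f_z=p+q$, where $p(x)=f_z(x)\chi(\varphi(x)-y_z)$. We estimate the two parts separately and add the results.

*Estimating $q$.* This part vanishes when $|y-y_z|\le1/2$. When $|y-y_z|\ge1/2$, we have

$$|g(y)+z|=|g(y)-g(y_z)|\ge c_1|g(y)|$$

for an absolute $c_1>0$. To see this, move a distance $1/2$ from $y$ towards $y_z$. Either $|g|$ falls below $|g(y)|/2$ on the way, or (G2) shows that $g$ changes by at least $c_0|g(y)|/4$.

The first three derivatives of $v\mapsto\tanh(v/2)$ are $O(e^{-|v|})$. By the chain rule, (G1), (10) and (11), in this region

$$|f_z^{(r)}(x)|\le CL^r(1+|g(y)|)^{3r}e^{-c_1|g(y)|},\qquad r=1,2,3.$$

These derivatives are at most $CL^r$ and tend to 0 as $|x|\to1$, so $f_z\in C^3(\mathbb R)$. By (10), the $r$th derivative of the cutoff is at most $Cs_z^r$. Hence $|q^{(r)}|\le Cs_z^r$ for $r\le3$. Lemma 1 gives a bounded unbiased estimator of $q(x)$ with expected cost at most $Cs_z^2$.

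*Estimating $p$.* Let $I_a=\{x:|\varphi(x)-y_z|\le a\}$. The function $p$ is supported on $I_1$, where $1+|g|\le K_z$. Therefore $|p^{(r)}|\le C(s_zK_z^2)^r$ for $r\le3$. To avoid paying for this fine scale when $x$ is far from $I_1$, we first screen.

By (10), there is an absolute $c_2>0$ such that $\operatorname{dist}(I_1,I_2^c)$ and $\operatorname{dist}(I_2,I_3^c)$ are at least $c_2/s_z$. In rounds $m=1,\dots,\lceil K_z\rceil$, take $m\lceil6s_z^2/c_2^2\rceil$ new observations, and stop if their mean is outside $I_2$. Let $t(x)$ be the probability of passing all rounds.

The mean in round $m$ has error at least $c_2/s_z$ with probability at most $2e^{-3m}$. This has two consequences.

- If $x\in I_1$, then $t(x)\ge1/2$.
- If $x\notin I_3$, each round is passed with probability at most $e^{-2}$. So $t(x)\le e^{-2K_z}$, and the expected cost of screening is at most $Cs_z^2$.

For every $x$, screening uses at most a fixed number $n\le Cs_z^2K_z^2$ of observations. By sufficiency, $t(x)$ is the expectation of a $[0,1]$-valued function of one $\mathcal N(x,1/n)$ variable. Differentiating the normal density gives $|t^{(r)}|\le Cn^{r/2}$ for $r\le3$. Consequently $|(p/t)^{(r)}|\le C(s_zK_z^2)^r$ for $r\le3$.

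If all rounds are passed, estimate $p(x)/t(x)$ by Lemma 1 with new observations. Otherwise return 0. This is a bounded unbiased estimator of $p(x)$.

*The total cost.* Since $K_z^4e^{-2K_z}\le C$, the expected cost of a sign drawn in state $z$ is at most $Cs_z^2(1+K_z^4\mathbf 1\{x\in I_3\})$. By (11), $s_z\le CJK_z$, so this is at most

$$Cs_z^2+CJ^2K_z^6\,\mathbf 1\{|y-y_z|\le3\}. \tag{12}$$

For the $r$th sign we have $|z|\le r$. Property (G4) and the middle bound in (11) give $s_z^2\le C\psi_J(r)$. The first term of (12) thus contributes at most $C\,\mathbb E\sum_{r\le R}\psi_J(r)$.

We bound the second term over the entire infinite sequence of signs. It vanishes if $y$ is infinite, so assume $y$ is finite. Given $B$, the process $(z_r)$ is a simple random walk on $\lambda\mathbb Z$ with drift towards $B$. Its expected number of visits to $z$ is $c^{-1}\min(1,e^{Bz})$.

Suppose $z\ge0$ and $|y-y_z|\le3$. Then $y_z\le0$, and the unconditional expected number of visits to $z$ is at most

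$$\frac{\mathbb P(B=1)+e^{-z}}{c}\le\frac{e^{g(y)}+e^{g(y_z)}}c\le\frac2c\,e^{-g(|y_z|-3)}\le\frac2c\,e^{-g(|y|-6)}.$$

By symmetry the final bound also holds for $z<0$.

Every state with $|y-y_z|\le3$ has $K_z\le2+g(|y|+4)$, and there are at most $C(2+g(|y|+4))$ such states. By (G3),

$$\mathbb E\sum_{r\ge0}K_{z_r}^6\mathbf 1\{|y-y_{z_r}|\le3\}\le C\big(2+g(|y|+4)\big)^7e^{-g(|y|-6)}\le C.$$

The event $\{R\ge1\}$ is independent of the signs. The second term of (12) therefore contributes at most $CJ^2\,\mathbb P(R\ge1)$. Since $\psi_J(1)=J^2$, this proves (ii). □
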